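\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}

\def\E{\mathbb E}
\def\prob{\mathbb P}
\def\reals{\mathbb R}
\def\one{\mathbf 1}
\def\cD{{\cal D}}
\def\cF{{\cal F}}
\def\cP{{\cal P}}
\def\cT{{\cal T}}
\def\cY{{\cal Y}}
\def\eps{\varepsilon}
\def\hL{\widehat L}
\def\hP{\widehat P}
\def\opt{{\rm opt}}
\def\pl{{\rm pl}}
\def\bl{{\rm bl}}
\def\TV{{\rm TV}}
\def\Rad{{\rm Rad}}
\def\sign{{\rm sign}}

\title{Agnostic Learning of Embeddings from Sparse Random Tuples:\\
The Tradeoff between Samples, Time and Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rankings, clusterings and metric embeddings are commonly fitted to labels on a sparse random set of $k$-tuples of $n$ items. We ask how small a loss an efficient learner can reach when nothing is assumed about the labels. Exhaustive search is near-optimal from $O(n)$ tuples, and polynomial-time approximation schemes are known from $n^{k/2}$ tuples. In between, sharp results have required random labels.

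We answer the question for every loss function over a finite alphabet. The loss determines curves $\Phi_2\ge\dots\ge\Phi_k$. From $\tilde O(n(n/\ell)^{t/2-1})$ tuples and in time $n^{O(\ell)}$, one algorithm finds an embedding of loss at most $\Phi_t(\opt+\eps)+\eps$, even if an adversary chooses the labels after seeing the tuples. A matching lower bound in the low-degree model shows that improving on $\Phi_t$ takes the number of tuples prescribed for $t+1$. For example, in any fixed dimension, $O(n)$ triplet comparisons give a Euclidean embedding of error $3\,\opt+\eps$ in polynomial time, while the lower bound for any factor below $2$ is of order $n^{3/2}$. The algorithm completes sparse moment tensors of order $t$ to bounded dense tensors, and then searches along their leading singular vectors.
\end{abstract}

\section{Introduction}

\noindent{\bf Background.} Much of the data in machine learning concerns a few items at a time. A customer picks one product from a small display. An annotator says which of two images looks more like a third. A database records that some entities are related. The usual way to learn from such data is to give each item a short vector of parameters, and to minimize a loss in which each observation involves only the items it mentions.

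Statistically this is easy, since a constant number of observations per item suffices. The difficulty is that the minimization is not convex. Efficient methods usually come with guarantees under a generative model for the labels, and it is important to know what remains possible when the model is wrong.

\medskip\noindent{\bf Embedding models.} Fix $k\ge2$, finite sets $\Sigma$ and $\cY$, and a loss $L:\Sigma^k\times\cY\to[0,1]$. An {\em embedding} of $n$ items is a vector $x\in\Sigma^n$. An {\em example} consists of a tuple $S=(i_1,\dots,i_k)\in[n]^k$ and a label $y\in\cY$. On this example $x$ incurs the loss $L(x_S,y)$, where $x_S=(x_{i_1},\dots,x_{i_k})$. Hypergraph clustering and constraint satisfaction problems (CSPs) have this form. After discretization, so do ordinal embedding, bounded low-rank tensor models, and mixtures of logit choice models.

\medskip\noindent{\bf Brief history.} Dense instances have polynomial-time approximation schemes \cite{AKK95,FK99}, as do instances on certain expanding hypergraphs \cite{AJT19,JST21}. The closest result to ours is due to d'Orsi and Trevisan \cite{DT23}. They approximate Boolean CSPs to within $O(\eps)$ in time $n^{O(k/\eps^2)}$, given $n^{k/2}/\eps^2$ random tuples with adversarial signs. Barak and Moitra \cite{BM16} give improper predictors for noisy tensor completion at about the same density. That more examples can make learning from sparse inputs computationally easier was shown in \cite{DLS13}.

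Below $n^{k/2}$ tuples, there is a detailed theory for {\em random} labels. The density needed to refute a random CSP is governed by $t$-wise uniform distributions \cite{AOW15,KMOW17}, and by $t$-wise independent distributions when there are no literals \cite{CDX26,ACLM26}. Density can be traded for subexponential time \cite{RRS17,GKM22,HKM23}. There are corresponding algorithms for recovering planted solutions \cite{FPV18,GHKM23,BHLM25}, and a recent framework treats search and refutation together for random and semirandom instances \cite{AMX26}. At the other extreme, when both tuples and labels are worst-case, Raghavendra \cite{Rag08} determined the best approximation curve of every CSP under the Unique Games Conjecture. Barak, Kindler and Steurer \cite{BKS13} proposed a counterpart for random instances of linear size. To our knowledge, no such characterization was known for agnostic learning, where the tuples are random and the labels are arbitrary.

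\medskip\noindent{\bf Problem.} The tuples $S_1,\dots,S_m$ are independent and uniform in $[n]^k$. We consider two versions of the problem. In the {\em adversarial} version, the labels $y_1,\dots,y_m$ are arbitrary and may depend on all the tuples. The goal is to minimize
\[
\hL(x)=\frac1m\sum_{j=1}^m L(x_{S_j},y_j).
\]
In the {\em agnostic} version, the examples are drawn independently from an unknown distribution $\cD$ whose tuple is uniform. The goal is to minimize $L_\cD(x)=\E_\cD L(x_S,y)$, whose minimum we call $\opt(\cD)$. Given $m$ and a running time, what loss can be guaranteed as a function of the optimum?

The optimum itself is not always within reach. Suppose that $x\in\{\pm1\}^n$ and that $y$ is a noisy copy of the product of the entries of $x_S$. Then the label is independent of any $k-1$ of those entries. With $n^{k/2-\Omega(1)}$ examples, no known polynomial-time method can tell such labels from coin flips, although the optimal error may be close to $0$.

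\medskip\noindent{\bf Contributions.} We show that independence of this kind, conditional on known types of the items, is the only obstruction. It defines the curves $\Phi_t$. Theorem~\ref{thm:main} attains $\Phi_t$ in both versions of the problem, for every loss and for running times from polynomial to nearly exponential. Theorem~\ref{thm:lower} shows that a learner that beats $\Phi_t$ solves a testing problem on which low-degree tests fail. The sample sizes in the two theorems match up to a logarithmic factor.

The case $t=k$ extends the approximation scheme of \cite{DT23} below $n^{k/2}$, along the time--density tradeoff known for refutation. In polynomial time it also removes $\eps$ from the exponent of $n$, at the price of a larger power of $1/\eps$ in the number of tuples and a factor $\sqrt{\log n}$ for odd $k$. The cases $t<k$ describe what can be done when the optimum is out of reach.

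Several ingredients come from earlier work. Completing a partly observed moment tensor before decomposing it is a technique of \cite{JO14,OS14}. Controlling completion through the Rademacher complexity of a sum-of-squares relaxation is due to \cite{BM16}. We bound this complexity with Kikuchi matrices \cite{WEM19,GKM22}, reweighted and pruned as in \cite{HKM23}. Adversarial labels are handled by the minimax argument behind the dense model theorem \cite{Gow10,RTTV08}. Our search uses the potential argument of regularity lemmas and multicalibration \cite{FK99,TTV09,HKRR18}. The main new step is Theorem~\ref{thm:list}: one can compute a constant number of partitions of the items such that {\em every} embedding is hidden to order $t$, up to a small error, given one of them.

\medskip\noindent{\bf Notations.} We write $q=|\Sigma|$, $\cP(\Sigma)$ for the probability simplex on $\Sigma$, $\TV$ for total variation distance, and $\E_i$ for the average over $i\in[n]$. Unless stated otherwise, constants in $O(\cdot)$ and degrees of polynomials depend only on $k$, $q$ and $|\cY|$. ``With high probability'' (w.h.p.) refers to $n\to\infty$ with $L$ and $\eps$ fixed.

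\section{Main result}

We first define the curves, then state the upper and lower bounds, and then evaluate them in three settings.

\medskip\noindent{\bf Definitions.} A {\em template} $P$ is the law of a triple $(\tau,X,Y)\in\cT^k\times\Sigma^k\times\cY$ in which the pairs $(\tau_l,X_l)$, $l\in[k]$, are independent and identically distributed. Here $\cT$ is any finite set of {\em types}. One should think of an item's type as known and of its value in $\Sigma$ as hidden. We write $\theta_c$ for the law of $X_l$ given $\tau_l=c$. The template is {\em $t$-masked} if
\begin{equation}\label{eq:masked}
\text{$Y$ is independent of $X_T$ given $\tau$, for every $T\subseteq[k]$ with $|T|=t$.}
\end{equation}
Its {\em planted loss} and {\em blind loss} are
\begin{equation}\label{eq:blind}
\pl(P)=\E L(X,Y),\qquad
\bl(P)=\min_{g:\cT\to\cP(\Sigma)}\E\sum_{a\in\Sigma^k}L(a,Y)\prod_{l=1}^k g_{\tau_l}(a_l).
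\end{equation}
The blind loss is the best loss attainable by drawing each item's value from a distribution that depends only on its type. Both formulas make sense for any law of $(\tau,X,Y)$, and both are $1$-Lipschitz in total variation. Define
\[
\Phi_t(\alpha)=\sup\{\bl(P):\ P\text{ is a $t$-masked template},\ \pl(P)\le\alpha\},
\qquad m_t(\ell)=n\,(n/\ell)^{t/2-1},
\]
with $\sup\emptyset=0$. The function $\Phi_t$ is nondecreasing and does not depend on $n$.

\begin{thm}\label{thm:main}
Let $2\le t\le k$ and $\eps\in(0,1/2)$. There is $K={\rm poly}(1/\eps)$ such that the following holds for all integers $1\le\ell\le n/\log^2n$ and
\begin{equation}\label{eq:samples}
m\ \ge\ K\,m_t(\ell)\log n .
\end{equation}
Algorithm~\ref{algo:main} runs in time $2^{{\rm poly}(1/\eps)}(mn^\ell)^{O(1)}$. With high probability over the tuples, simultaneously for all labels, its output satisfies
\[
\hL(\hat x)\ \le\ \Phi_t\big(\min_x\hL(x)+\eps\big)+\eps .
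\]
In the agnostic version, $L_\cD(\hat x)\le\Phi_t(\opt(\cD)+\eps)+\eps$ w.h.p. The factor $\log n$ in \eqref{eq:samples} can be replaced by $\sqrt{\log n}$ if $t$ is odd, and by $1$ if $t$ is even and $\ell=1$.
\end{thm}

For the lower bound, say that a function of the sample has {\em degree} at most $D$ if it is a sum of functions that each depend on at most $D$ examples \cite{BBH21}. This includes all polynomials of degree $D$ in any encoding of the individual examples.

\begin{thm}\label{thm:lower}
Let $2\le t<k$ and $0<\eps<\Phi_t(\alpha)$. There are a constant $C=C(L,\alpha,\eps)$, a distribution $\cD_0$, and distributions $\cD_x$ indexed by a random $x\in\Sigma^n$, all with uniform tuples, with the following properties.
\begin{itemize}
\item[(a)] $\opt(\cD_x)\le\alpha+\eps$ w.h.p., whereas $\opt(\cD_0)\ge\Phi_t(\alpha)-\eps/2$ for large $n$. Hence a learner that w.h.p.\ attains loss at most $\Phi_t(\alpha)-\eps$ whenever $\opt\le\alpha+\eps$ distinguishes $\cD_x$ from $\cD_0$ w.h.p., using $\lceil\log n\rceil$ more examples.
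\item[(b)] If $m\le\delta\,m_{t+1}(D)$ with $\delta\le1/C$, then every function $F$ of degree at most $D$ satisfies
\[
\big|\E_x\E_{\cD_x^m}F-\E_{\cD_0^m}F\big|^2\ \le\ C\delta\;{\rm Var}_{\cD_0^m}(F).
\]
\end{itemize}
\end{thm}

Degree $D$ is the customary proxy for running time $\exp(\tilde\Theta(D))$ \cite{Hop18}. Under this reading, with $m=n^{1+a}$ examples and time $\exp(n^{b+o(1)})$, where $a>0$, $0\le b<1$ and $2a/(1-b)$ is not an integer, the optimal curve is
\[
\Phi_t\quad\text{with}\quad t=\min\Big\{k,\ 2+\Big\lfloor\frac{2a}{1-b}\Big\rfloor\Big\}.
\]
Theorem~\ref{thm:lower} itself is unconditional. Passing from low-degree tests to all algorithms is an assumption about these particular testing problems, which are noisy planted CSPs in the style of \cite{FPV18}. It is not valid for every testing problem \cite{BHJK25}.

\medskip\noindent{\bf Illustrations of Theorems \ref{thm:main} and \ref{thm:lower}.} Consider first binary prediction, where $\cY=\{\pm1\}$ and $L(a,y)=(1-yf(a))/2$ for some $f:\Sigma^k\to[-1,1]$. The {\em interaction order} of $f$ is the least $r$ such that $f$ is a sum of functions of $r$ arguments each. In this setting the lower bound also follows from a standard assumption. The {\em noisy $r$-XOR} problem is to distinguish examples $(e,\ \xi\prod_{l\le r}u_{e_l})$ from examples with fair random labels. Here $u\in\{\pm1\}^n$ is a uniform secret, each $e$ is uniform in $[n]^r$, and each $\xi$ is an independent sign with a fixed mean $\beta\in(0,1)$.

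\begin{propo}\label{pro:order}
Let $f$ have interaction order $r\ge2$. Then $\Phi_r(\alpha)\le\alpha$, so loss $\opt+\eps$ is attained with $K m_r(\ell)\log n$ examples in time $n^{O(\ell)}$. Conversely, for a small enough constant $\eps$, any learner that w.h.p.\ attains $\opt+\eps$ from $m$ examples, even with a predictor that is not an embedding, solves noisy $r$-XOR with $m+\lceil\log n\rceil$ examples and polynomial overhead.
\end{propo}

Next consider triplet comparisons, the basic data of contrastive learning. Embeddings range over all of $(\reals^d)^n$, and
\[
f(a_1,a_2,a_3)=\sign(\|a_1-a_2\|-\|a_1-a_3\|),\qquad \sign(0)=0 .
\]
For constant $\eps$, $O(nd)$ examples suffice statistically \cite{AAE24}. That result does not give an efficient algorithm.

\begin{propo}\label{pro:triplet}
Fix $d$ and $\eps$. In the agnostic version, one can find w.h.p.\ in polynomial time an embedding into $\reals^d$ of loss at most $3\,\opt+\eps$ from $O_{d,\eps}(n)$ triplets, and one of loss at most $\opt+\eps$ from $O_{d,\eps}(n^{3/2}\sqrt{\log n})$ triplets. For $d\ge2$, there are distributions satisfying Theorem~\ref{thm:lower}(b) with $t=2$ such that $\opt(\cD_x)\le1/4+\eps$ w.h.p., while every predictor has loss $1/2$ under $\cD_0$.
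\end{propo}

No margin or noise model is assumed. The last statement is a low-degree lower bound of order $n^{3/2}$ for every approximation factor below $2$.

Finally, consider maximizing the gain $1-L$ over $\Sigma=\{0,1\}$. The best worst-case approximation ratio is $\Theta(k/2^k)$ unless ${\rm P}={\rm NP}$ \cite{CMM09,Cha16}. On random tuples with adversarial labels, each further factor of $n$ in the number of tuples improves this ratio by a factor of order $k$.

\begin{propo}\label{pro:boolean}
Let $\Sigma=\{0,1\}$. There are $c_t,C_t>0$ depending only on $t$ such that, for every loss and every $\alpha\in[0,1]$,
\[
1-\Phi_t(\alpha)\ \ge\ c_t\,k^{\lfloor t/2\rfloor}2^{-k}(1-\alpha).
\]
For some loss and some $\alpha<1$, the reverse inequality holds with $C_t$ in place of $c_t$.
\end{propo}

\section{Algorithm}

The algorithm maintains {\em soft embeddings} $h:[n]\to\cP(\Sigma)$. Let $w$ be a small constant multiple of $\eps^{t+1}$ with $1/w$ an integer. Rounding $h$ gives each item a type
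\[
\tau_h(i)=(\lfloor h_a(i)/w\rfloor)_{a\in\Sigma}\ \in\ \cT=\{0,\dots,1/w\}^\Sigma .
\]
Set $G=|\cT|$, $\gamma=w/G^k$ and $\kappa=\gamma/4$. Phase 1 turns a weighted set of $t$-tuples into a few directions in $\reals^n$. Phase 2 calls Phase 1 repeatedly and moves along these directions to build a list of soft embeddings. At the end we fit the best rule that depends only on the types.

\begin{algorithm}[h]
\caption{}\label{algo:main}
\begin{algorithmic}[1]
\STATE {\bf Input}: examples $(S_j,y_j)_{j\in[m]}$, loss $L$, parameters $t,\ell,w$
\STATE ${\cal H}\leftarrow$ the list of soft embeddings built in Section~\ref{sec:phase2}
\STATE Over $h\in{\cal H}$ and $g:\cT\to\cP(\Sigma)$ with entries in $w\mathbb Z$, minimize the expectation of $\hL(x')$, where the $x'_i\sim g_{\tau_h(i)}$ are independent
\STATE Fix $x'_1,\dots,x'_n$ in turn, never increasing the conditional expectation of $\hL(x')$
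\STATE {\bf Output}: the resulting embedding $\hat x$
\end{algorithmic}
\end{algorithm}

\subsection{Phase 1: Completion and spectral decomposition}\label{sec:phase1}

The input consists of tuples $e_1,\dots,e_m\in[n]^t$ and weights $b\in[-1,1]^m$. Identify $e\in[n]^t$ with the set $\{(l,e_l):l\in[t]\}\subseteq[t]\times[n]$. Consider the real functions $\mu$ on subsets of $[t]\times[n]$ of size at most $4t\ell$ that satisfy
\begin{equation}\label{eq:sos}
\mu(\emptyset)=1,\qquad \big[\mu(A\triangle B)\big]_{|A|,|B|\le2t\ell}\succeq0 .
\end{equation}
Let $\cF$ be the set of their restrictions $e\mapsto\mu(e)$ to $[n]^t$. This is the sum-of-squares relaxation of the rank-one sign tensors. It is a compact convex subset of $[-1,1]^{[n]^t}$. It is symmetric, since we may multiply $\mu(A)$ by $(-1)^{|A\cap(\{1\}\times[n])|}$. It contains $z^1\otimes\dots\otimes z^t$ for all $z^l\in[-1,1]^n$, as one sees from the moments of independent signs with these means.

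We solve the convex program
\begin{equation}\label{eq:program}
\min_{W\in[-1,1]^{[n]^t}}\ \max_{\mu\in\cF}\ \Big\{\frac1m\sum_{j=1}^m b_j\,\mu(e_j)-\frac1{n^t}\sum_{e}W(e)\,\mu(e)\Big\}
\end{equation}
to additive accuracy $\gamma/4$. The inner problem is a semidefinite program of size $n^{O(\ell)}$ over a bounded set with the identity matrix as an interior point, so this takes time $(mn^\ell/\gamma)^{O(1)}$. We then view $n^{-t/2}W$ as an $n\times n^{t-1}$ matrix whose rows are indexed by the first coordinate. The {\em directions} are the vectors $\phi=\sqrt n\,u$, where $u$ ranges over its left singular vectors with singular value above $\gamma/4$. The matrix has Frobenius norm at most $1$, so there are at most $16/\gamma^2$ directions. Each satisfies $\E_i\phi(i)^2=1$.

\begin{thm}\label{thm:complete}
Let $e_1,\dots,e_m$ be independent and uniform, with $m$ as in Theorem~\ref{thm:main}. With high probability the following holds for all $b\in[-1,1]^m$ and all $z^1,\dots,z^t\in[-1,1]^n$. If $|\E_i\phi(i)z^1(i)|\le\kappa$ for every direction $\phi$ computed from $b$, then
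\[
\Big|\frac1m\sum_{j=1}^m b_j\prod_{l=1}^t z^l(e_{j,l})\Big|\le\gamma .
\]
\end{thm}

Because the guarantee holds for all $b$ at once, the weights may depend on adversarial labels and on earlier steps of the algorithm.

\subsection{Phase 2: Search over partitions}\label{sec:phase2}

Given $h$, run Phase 1 once for every $c\in\cT^k$, every $y\in\cY$ and every ordered $t$-tuple $T$ of distinct positions in $[k]$, on the input
\begin{equation}\label{eq:weights}
e_j=S_{j,T},\qquad b_j=\one\{\tau_h(S_j)=c,\ y_j=y\}.
\end{equation}
Let ${\rm Dir}(h)$ consist of all resulting directions, together with the indicator of each type class $\{i:\tau_h(i)=c'\}$, $c'\in\cT$. For each $\phi\in{\rm Dir}(h)$, $a\in\Sigma$ and choice of sign, $h$ has a {\em child}: add $\pm\kappa\phi(i)$ to $h_a(i)$ and take the Euclidean projection of $h(i)$ onto $\cP(\Sigma)$, for every $i$. The list ${\cal H}$ consists of all nodes up to depth $\lceil\kappa^{-2}\rceil$ in the tree rooted at the uniform soft embedding. It has $2^{{\rm poly}(1/\eps)}$ members.

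Let $\hP_{h,x}$ be the law of $(\tau_h(S_j),x_{S_j},y_j)$ for uniform $j\in[m]$.

\begin{thm}\label{thm:list}
Under the assumptions of Theorem~\ref{thm:main}, the following holds w.h.p.\ over the tuples. For all labels and every $x\in\Sigma^n$, there are $h\in{\cal H}$ and a $t$-masked template $P$ with type set $\cT$ such that
\[
\TV(\hP_{h,x},P)=O(w^{1/(t+1)}).
\]
\end{thm}

Thus, relative to some partition on the list, the data resemble one of the templates used in the lower bound. This is why the two bounds meet.

\section{Discussion}

For every loss over a finite alphabet, the number of examples and the running time affect the attainable loss through a single integer $t$, subject to the low-degree assumption. The candidate partitions are computed without reference to the loss, so one list serves all losses with the same alphabets.

The results have limits. We assume uniform tuples. Some assumption is needed, because arbitrary distributions on tuples encode worst-case CSPs, for which loss $\opt+\eps$ is NP-hard to attain. The running time is exponential in a power of $1/\eps$ that grows with $|\Sigma|$, so the algorithm is not meant for high-dimensional embeddings. Apart from Proposition~\ref{pro:order}, the lower bounds concern low-degree tests, and we do not know how to derive them all from noisy XOR. Finally, for triplets we have only located $\sup_\alpha\Phi_2(\alpha)/\alpha$, maximized over finite alphabets in the plane, between $2$ and $3$.

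{\small
\begin{thebibliography}{99}
\bibitem{AJT19} V.~L. Alev, F.~G. Jeronimo, and M.~Tulsiani. Approximating constraint satisfaction problems on high-dimensional expanders. In {\em FOCS}, 2019.
\bibitem{AOW15} S.~R. Allen, R.~O'Donnell, and D.~Witmer. How to refute a random CSP. In {\em FOCS}, 2015.
\bibitem{AAE24} N.~Alon, D.~Avdiukhin, D.~Elboim, O.~Fischer, and G.~Yaroslavtsev. Optimal sample complexity of contrastive learning. In {\em ICLR}, 2024.
\bibitem{ABI86} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. {\em J. Algorithms}, 1986.
\bibitem{AGM03} N.~Alon, O.~Goldreich, and Y.~Mansour. Almost $k$-wise independence versus $k$-wise independence. {\em Inform. Process. Lett.}, 2003.
\bibitem{AMX26} P.~Anderson, P.~Manohar, and J.~Xu. Certifiable near-optimality: A simple framework for unifying search and refutation for (semi)random CSPs. arXiv:2609.38367, 2026.
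\bibitem{AKK95} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. In {\em STOC}, 1995.
\bibitem{ACLM26} D.~Arvanitakis, V.~Chatziafratis, Y.~Luo, and K.~Makarychev. Strong refutation of ordering, phylogenetic, and ordinary CSPs, and new satisfiability and refutation thresholds for triplet and quartet reconstruction. arXiv:2607.13817, 2026.
\bibitem{BKS13} B.~Barak, G.~Kindler, and D.~Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. In {\em ITCS}, 2013.
\bibitem{BM16} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In {\em COLT}, 2016.
\bibitem{BHLM25} A.~Basu, J.-T. Hsieh, A.~D. Lin, and P.~Manohar. Solving random planted CSPs below the $n^{k/2}$ threshold. Preprint, 2025.
\bibitem{BBH21} M.~Brennan, G.~Bresler, S.~B. Hopkins, J.~Li, and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In {\em COLT}, 2021.
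\bibitem{BHJK25} R.-D. Buhai, J.-T. Hsieh, A.~Jain, and P.~K. Kothari. The quasi-polynomial low-degree conjecture is false. In {\em FOCS}, 2025.
\bibitem{Cha16} S.~O. Chan. Approximation resistance from pairwise-independent subgroups. {\em J. ACM}, 2016.
\bibitem{CDX26} S.~O. Chan, T.~d'Orsi, and J.~Xu. Strongly refuting random CSP without literals. arXiv:2604.27336, 2026.
\bibitem{CMM09} M.~Charikar, K.~Makarychev, and Y.~Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. {\em ACM Trans. Algorithms}, 2009.
\bibitem{DLS13} A.~Daniely, N.~Linial, and S.~Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In {\em NIPS}, 2013.
\bibitem{DT23} T.~d'Orsi and L.~Trevisan. A Ihara--Bass formula for non-Boolean matrices and strong refutations of random CSPs. In {\em CCC}, 2023.
\bibitem{FPV18} V.~Feldman, W.~Perkins, and S.~Vempala. On the complexity of random satisfiability problems with planted solutions. {\em SIAM J. Comput.}, 2018.
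\bibitem{FK99} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. {\em Combinatorica}, 1999.
\bibitem{Gow10} W.~T. Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. {\em Bull. London Math. Soc.}, 2010.
\bibitem{GHKM23} V.~Guruswami, J.-T. Hsieh, P.~K. Kothari, and P.~Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. In {\em FOCS}, 2023.
\bibitem{GKM22} V.~Guruswami, P.~K. Kothari, and P.~Manohar. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. In {\em STOC}, 2022.
\bibitem{Hau95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. {\em J. Combin. Theory A}, 1995.
\bibitem{HKRR18} U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In {\em ICML}, 2018.
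\bibitem{Hop18} S.~B. Hopkins. {\em Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem{HKM23} J.-T. Hsieh, P.~K. Kothari, and S.~Mohanty. A simple and sharper proof of the hypergraph Moore bound. In {\em SODA}, 2023.
\bibitem{JO14} P.~Jain and S.~Oh. Learning mixtures of discrete product distributions using spectral decompositions. In {\em COLT}, 2014.
\bibitem{JST21} F.~G. Jeronimo, S.~Srivastava, and M.~Tulsiani. Near-linear time decoding of Ta-Shma's codes via splittable regularity. In {\em STOC}, 2021.
\bibitem{KMOW17} P.~K. Kothari, R.~Mori, R.~O'Donnell, and D.~Witmer. Sum of squares lower bounds for refuting any CSP. In {\em STOC}, 2017.
\bibitem{OS14} S.~Oh and D.~Shah. Learning mixed multinomial logit model from ordinal data. In {\em NIPS}, 2014.
\bibitem{Rag08} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In {\em STOC}, 2008.
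\bibitem{RRS17} P.~Raghavendra, S.~Rao, and T.~Schramm. Strongly refuting random CSPs below the spectral threshold. In {\em STOC}, 2017.
\bibitem{RTTV08} O.~Reingold, L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Dense subsets of pseudorandom sets. In {\em FOCS}, 2008.
\bibitem{SB14} S.~Shalev-Shwartz and S.~Ben-David. {\em Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{TTV09} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In {\em CCC}, 2009.
\bibitem{Tro15} J.~A. Tropp. An introduction to matrix concentration inequalities. {\em Found. Trends Mach. Learn.}, 2015.
\bibitem{WEM19} A.~S. Wein, A.~El Alaoui, and C.~Moore. The Kikuchi hierarchy and tensor PCA. In {\em FOCS}, 2019.
\end{thebibliography}
}

\newpage
\noindent{\Large\bf Supplementary material}
\appendix

\section{Proof of Theorem \ref{thm:main}}

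Put $\rho=w^{1/(t+1)}$. The expected fraction of tuples with a repeated item is at most $k^2/n$, so w.h.p.\ this fraction is at most $w$. Assume this event and that of Theorem~\ref{thm:list}. Let $x$ minimize $\hL$, and let $h$ and $P$ be as in that theorem. Since $\pl(\hP_{h,x})=\hL(x)$, we have $\pl(P)\le\hL(x)+O(\rho)$. Therefore
\[
\bl(\hP_{h,x})\le\bl(P)+O(\rho)\le\Phi_t\big(\hL(x)+O(\rho)\big)+O(\rho).
\]
Take $g$ attaining $\bl(\hP_{h,x})$ and round each $g_c$ to a distribution with entries in $w\mathbb Z$. This changes the objective in \eqref{eq:blind} by $O(w)$. That objective differs from the expectation in line 3 of the algorithm only through tuples with a repeated item, hence by at most $w$. Line 4 does not increase the expectation. Thus $\hL(\hat x)\le\Phi_t(\hL(x)+O(\rho))+O(\rho)$, and by the choice of $w$ both error terms are at most $\eps/2$.

In the agnostic version, Hoeffding's inequality and a union bound over $q^n$ embeddings give $\max_x|\hL(x)-L_\cD(x)|\le\eps/2$ w.h.p., because $m\ge Kn$. This gives the second claim.

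The number of pairs $(h,g)$ and the number of calls to Phase 1 are both $2^{{\rm poly}(1/\eps)}$. Each expectation in lines 3 and 4 is a sum of $O(m)$ terms. The running time follows. \qed

\section{Proof of the guarantee for the completion step in Theorem \ref{thm:complete}}

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and let
\[
\Rad_m=\E\max_{\mu\in\cF}\frac1m\sum_{j=1}^m\sigma_j\mu(e_j),
\]
where the expectation is over both signs and tuples. The next lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:rad}
Under each of the sample size conditions of Theorem~\ref{thm:main}, $\Rad_m\le O(K^{-1/2})+o(1)$.
\end{lemma}

Take $K$ at least a large multiple of $\gamma^{-2}$, so that $\Rad_m\le\gamma/16$. The objective in \eqref{eq:program} is affine in each of $W$ and $\mu$, and both range over compact convex sets. By the minimax theorem its value is
\[
\max_{\mu\in\cF}\Big\{\frac1m\sum_jb_j\mu(e_j)-\frac1{n^t}\sum_e|\mu(e)|\Big\}
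\ \le\ \max_{\mu\in\cF}\Big\{\frac1m\sum_j|\mu(e_j)|-\frac1{n^t}\sum_e|\mu(e)|\Big\}=:\Lambda .
\]
The point is that $\Lambda$ does not depend on $b$. Symmetrization, followed by the contraction inequality for the $1$-Lipschitz function $|\cdot|$, gives $\E\Lambda\le2\Rad_m\le\gamma/8$ \cite[Chapter 26]{SB14}. Changing one tuple changes $\Lambda$ by at most $1/m$. By McDiarmid's inequality, $\Lambda\le\gamma/4$ with probability at least $1-e^{-\gamma^2m/32}$.

On this event, for every $b$ the computed $W$ has objective at most $\gamma/2$. Set
\[
\bar W=n^{-t/2}W,\qquad \bar u=n^{-1/2}z^1,\qquad \bar v=n^{-(t-1)/2}z^2\otimes\dots\otimes z^t .
\]
Since $\pm z^1\otimes\dots\otimes z^t\in\cF$, the average in the theorem is within $\gamma/2$ of $\bar u^T\bar W\bar v$. Write the singular value decomposition as $\bar W=\sum_rs_ru_rv_r^T$. As $\|\bar u\|,\|\bar v\|\le1$, the terms with $s_r\le\gamma/4$ contribute at most $\gamma/4$ to $|\bar u^T\bar W\bar v|$. For the other terms $|\bar u^Tu_r|\le\kappa$ by hypothesis, so they contribute at most
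\[
\kappa\sum_rs_r|v_r^T\bar v|\le\kappa\|\bar W\|_F\|\bar v\|\le\gamma/4 .
\]
The three bounds add up to $\gamma$. \qed

\section{Proof of the technical lemmas for the completion step}\label{app:lemmas}

\subsection{A bound for sums of matchings}

For a matrix $B$, let $\|B\|_*$ be the supremum of $\sum_{R,C}B_{RC}\langle u_R,v_C\rangle$ over all families of unit vectors $u_R,v_C$. This is a norm. A {\em signed matching} is a matrix with entries in $\{0,\pm1\}$ and at most one nonzero entry in each row and column.

\begin{lemma}\label{lem:matching}
If $B_1,\dots,B_m$ are $N\times N$ signed matchings with $Z$ nonzero entries in total, then
\[
\E\Big\|\sum_j\sigma_jB_j\Big\|_*\le\sqrt{8ZN\log(2N)} .
\]
\end{lemma}

\begin{proof}
Assume $Z>0$. The matrices $\Gamma_1=\sum_jB_jB_j^T+(Z/N)I$ and $\Gamma_2=\sum_jB_j^TB_j+(Z/N)I$ are diagonal and have trace $2Z$. By Cauchy--Schwarz, every $B$ satisfies
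\[
\|B\|_*\le\sqrt{{\rm tr}\,\Gamma_1\,{\rm tr}\,\Gamma_2}\;\|\Gamma_1^{-1/2}B\Gamma_2^{-1/2}\|_2=2Z\,\|\Gamma_1^{-1/2}B\Gamma_2^{-1/2}\|_2 ,
\]
where $\|\cdot\|_2$ is the operator norm. Let $A_j=\Gamma_1^{-1/2}B_j\Gamma_2^{-1/2}$. From $\Gamma_2^{-1}\preceq(N/Z)I$ we get $\sum_jA_jA_j^T\preceq(N/Z)I$, and likewise for $\sum_jA_j^TA_j$. The matrix Khintchine inequality \cite[Theorem 4.1.1]{Tro15} states that $\E\|\sum_j\sigma_jA_j\|_2\le\sqrt{2v\log(2N)}$ whenever both sums are at most $vI$. Take $v=N/Z$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rad}}

An average over $m$ indices is the mean of the averages over their subsets of any smaller size. Hence $\Rad_m$ is nonincreasing in $m$, and we may take $m$ to be the smallest permitted integer. By \eqref{eq:sos}, each $\mu$ has unit vectors $v_A$, $|A|\le2t\ell$, with $\langle v_A,v_B\rangle=\mu(A\triangle B)$. Let $s=\lfloor t/2\rfloor$.

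\medskip\noindent{\bf The matchings.} For $i\in[n]$, let $U_i$ have rows indexed by $\ell$-subsets of $[n]$ and columns by $(\ell-1)$-subsets. It has a one at $(R,R\setminus\{i\})$ for each $R\ni i$, and zeros elsewhere. For $e\in[n]^{2s}$ put
\[
M_e=U_{e_1}\otimes\dots\otimes U_{e_s}\otimes U_{e_{s+1}}^T\otimes\dots\otimes U_{e_{2s}}^T .
\]
This is a matching of dimension $N=\binom n\ell^s\binom n{\ell-1}^s$ with $\Delta=\binom{n-1}{\ell-1}^{2s}$ ones. Its row and column indices are subsets of $[2s]\times[n]$ of size at most $2s\ell$, and $R\triangle C=e$ at each nonzero entry $(R,C)$. For uniform $e$, any fixed row or column is nonzero with probability exactly
\[
p=\Big(\frac\ell n\cdot\frac{n-\ell+1}n\Big)^s=\frac\Delta N .
\]
For large $n$ we have $2^{-s}(\ell/n)^s\le p\le(\ell/n)^s$ and $\log(2N)=O(\ell\log n)$.

\medskip\noindent{\bf Even $t$.} We have $\Delta\sum_j\sigma_j\mu(e_j)\le\|\sum_j\sigma_jM_{e_j}\|_*$. Lemma~\ref{lem:matching} with $Z=m\Delta$ gives
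\[
\Rad_m\le\sqrt{8\log(2N)/(mp)}=O(K^{-1/2}),
\]
because $mp\ge2^{-s}K\ell\log n$.

To remove the logarithm when $\ell=1$, split $e_j$ into halves $e_j',e_j''\in[n]^s$, so that $\mu(e_j)=\langle v_{e'_j},v_{e''_j}\rangle$. Grothendieck's inequality states that $\|B\|_*\le2\max u^TBv$, the maximum being over sign vectors. Hence $\sum_j\sigma_j\mu(e_j)\le2\max_{u,v}\sum_j\sigma_ju(e'_j)v(e''_j)$. This is a maximum of $2^{2n^s}$ sums of $m$ independent signs, so $\Rad_m=O(\sqrt{n^s/m})=O(K^{-1/2})$.

\medskip\noindent{\bf Odd $t$.} Now $m=\lceil Km_t(\ell)\sqrt{\log n}\,\rceil$, so $mp=\Theta(K\sqrt{n\ell\log n})$. Write $e_j=(e'_j,i_j)$ with $e'_j\in[n]^{2s}$. Write $j\sim j'$ if $j\ne j'$ and $i_j=i_{j'}$. The number $Q$ of such ordered pairs satisfies $\E Q\le m^2/n$.

Say that a nonzero entry of $M_{e'_j}$ {\em collides} if it shares a row or column with a nonzero entry of $M_{e'_{j'}}$ for some $j'\sim j$. Given $e_j$, each entry collides with probability at most $2mp/n$. Call $j$ {\em bad} if more than half of its entries collide. By Markov's inequality this has probability at most $4mp/n$, which is $o(1)$ since $\ell\le n/\log^2n$. So bad indices contribute $o(1)$ to $\Rad_m$.

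From now on all sums are over indices that are not bad. For each of them, keep exactly $\Delta'=\lceil\Delta/2\rceil$ entries that do not collide, and call the resulting matching $M'_j$. These choices do not depend on the signs. By Cauchy--Schwarz,
\begin{align*}
\Big(\sum_j\sigma_j\mu(e_j)\Big)^2
&=\Big(\sum_{i=1}^n\Big\langle v_{\{(t,i)\}},\sum_{j:\,i_j=i}\sigma_jv_{e'_j}\Big\rangle\Big)^2\\
&\le nm+n\sum_{j\sim j'}\sigma_j\sigma_{j'}\,\mu(e'_j\triangle e'_{j'})
\ \le\ nm+\frac{n\|H\|_*}{\Delta'^2},
\end{align*}
where $H=\sum_{j\sim j'}\sigma_j\sigma_{j'}M'_j\otimes M'_{j'}$. The last step assigns the vector $v_{R\triangle R'}$ to row $(R,R')$, and similarly for columns.

Let $J$ be a uniformly random subset of $[m]$. Then
\[
H=4\,\E_J\sum_{j\in J}\sigma_jB_j,\qquad B_j=M'_j\otimes\sum_{j'\notin J,\ j'\sim j}\sigma_{j'}M'_{j'} .
\]
Each $B_j$ is a signed matching, because colliding entries were removed. Together they have at most $Q\Delta'^2$ nonzero entries. Condition on $J$ and on the signs outside $J$, and apply Lemma~\ref{lem:matching} in dimension $N^2$. By convexity of the norm,
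\[
\E_\sigma\|H\|_*\le4\sqrt{8Q\Delta'^2N^2\log(2N^2)} .
\]
Since $N/\Delta'\le2/p$ and $\E\sqrt Q\le m/\sqrt n$, we obtain
\[
\E\max_\mu\Big(\frac1m\sum_j\sigma_j\mu(e_j)\Big)^2\le\frac nm+O\Big(\frac{\sqrt{n\ell\log n}}{mp}\Big)=O(1/K).
\]
Jensen's inequality finishes the proof. \qed

\section{Proof of Theorem \ref{thm:list} for the list of partitions}

We use two events, both depending only on the tuples. The first is the event of Theorem~\ref{thm:complete}, for each of the at most $k^t$ choices of $T$ in \eqref{eq:weights}. The second is that, for every map $\psi:[n]\to\cT\times\Sigma$,
\begin{equation}\label{eq:uniform}
\text{the empirical law of $\psi(S_j)$ is within $w$ of $\pi_\psi^{\otimes k}$ in total variation,}
\end{equation}
where $\pi_\psi$ is the law of $\psi(i)$ for uniform $i$. By Hoeffding's inequality, \eqref{eq:uniform} fails with probability at most $(Gq)^n\,2^{(Gq)^k}e^{-2w^2m}$. This is $o(1)$ for a suitable $K={\rm poly}(1/\eps)$. Assume both events, and fix the labels and $x$.

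\medskip\noindent{\bf Choosing $h$.} For a soft embedding $h$, put $z_a(i)=\one\{x_i=a\}-h_a(i)\in[-1,1]$. We claim that some $h\in{\cal H}$ satisfies
\begin{equation}\label{eq:stop}
|\E_i\phi(i)z_a(i)|\le\kappa\qquad\text{for all }\phi\in{\rm Dir}(h),\ a\in\Sigma .
\end{equation}
The potential $\E_i\sum_az_a(i)^2$ is less than $1$ at the root. Suppose \eqref{eq:stop} fails at $h$ for some $\phi$ and $a$. Adding $\pm\kappa\phi$ to $h_a$, with the right sign, lowers the potential by at least $2\kappa^2-\kappa^2\E_i\phi(i)^2\ge\kappa^2$. Projection onto the simplex does not raise it, since the point mass at $x_i$ lies in the simplex. The potential is nonnegative, so after fewer than $\kappa^{-2}$ such steps we reach a node satisfying \eqref{eq:stop}. Fix this $h$, and write $\hP=\hP_{h,x}$.

\medskip\noindent{\bf The empirical law is nearly masked.} Let $\pi$ be the law of $(\tau_h(i),x_i)$ for uniform $i$. Let $\pi(c)$ be the frequency of type $c$ and $\theta_c$ the law of $x_i$ within that type. Types of frequency zero are ignored. Within a type, $h_a$ varies by at most $w$. Applying \eqref{eq:stop} to the indicator of the type therefore gives
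\[
|h_a(i)-\theta_c(a)|\le\eta(c):=\min\{1,\ w+\kappa/\pi(c)\}\qquad\text{whenever }\tau_h(i)=c .
\]
The mean of $\eta$ under $\pi$ is at most $w+G\kappa\le2w$. By \eqref{eq:uniform}, $\E_{\hP}\,\eta(\tau_l)\le3w$ for each position $l$.

For a law $P$ of $(\tau,X,Y)$ and $|T|=t$, define the {\em defect}
\[
{\rm def}_T(P)=\sum_{c\in\cT^k}\sum_{a\in\Sigma^T}\sum_{y\in\cY}\Big|P(\tau=c,X_T=a,Y=y)-P(\tau=c,Y=y)\prod_{l\in T}\theta_{c_l}(a_l)\Big| .
\]
Fix $c,a,y$ and take $b$ as in \eqref{eq:weights}. The difference
\[
\prod_{l\in T}\one\{x_{S_{j,l}}=a_l\}-\prod_{l\in T}h_{a_l}(S_{j,l})
\]
telescopes into $t$ products. Each has one factor $z_{a_l}(S_{j,l})$ and $t-1$ factors in $[0,1]$, one for each other position. Order $T$ so that $l$ comes first, and apply Theorem~\ref{thm:complete} using \eqref{eq:stop}. It follows that the average over $j\in[m]$ of $b_j$ times this difference is at most $t\gamma$ in absolute value. When $b_j=1$, replacing each $h_{a_l}(S_{j,l})$ by $\theta_{c_l}(a_l)$ changes the product by at most $\sum_{l\in T}\eta(c_l)$. Summing over $c,a,y$,
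\[
{\rm def}_T(\hP)\le G^kq^t|\cY|\,t\gamma+3q^t\,t\,w=O(w).
\]

Let $P_1$ be the template in which $(\tau,X)\sim\pi^{\otimes k}$ and $Y$ has the same conditional law given $(\tau,X)$ as under $\hP$. Where that law is undefined, choose it arbitrarily. By \eqref{eq:uniform}, $\TV(\hP,P_1)\le w$. Hence ${\rm def}_T(P_1)\le{\rm def}_T(\hP)+4w=O(w)$.

\medskip\noindent{\bf Making the masking exact.} This step is analogous to the correction of almost $t$-wise independent distributions \cite{AGM03}. Put $\rho=w^{1/(t+1)}$, and assume $\rho\le1/q$, as otherwise there is nothing to prove. In each type $c$, replace every value $a$ with $\theta_c(a)<\rho$ by a fixed most likely value of that type. Applying this map to each coordinate turns $P_1$ into a template $P_2$ with $\TV(P_1,P_2)\le kq\rho$. From now on $\theta_c$ and the defects refer to $P_2$. Every nonzero $\theta_c(a)$ is at least $\rho$. The defects have not increased: each is an $\ell_1$ distance between two measures, and both measures were pushed forward by the same map.

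Fix $c\in\cT^k$ of positive probability and condition on $\tau=c$. Let $\omega_c$ be the sum over $|T|=t$ of the defects of this conditional law, so that $\E\,\omega_\tau=O(w)$. Put $V_y(a)=P_2(Y=y\mid\tau=c,X=a)$. On the support of $X$,
\[
\big|\E[V_y(X)\mid X_T]-\E V_y(X)\big|\le\omega_c/\rho^t .
\]
This holds for $|T|=t$ by the definition of the defect, and for $|T|<t$ by averaging. Let
\[
R_y=\sum_{1\le|T|\le t}\ \sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\E[V_y(X)\mid X_{T'}]
\]
be the sum of the components of orders $1,\dots,t$ in the Hoeffding decomposition of $V_y$. The coordinates of $X$ are independent, so $\E[V_y-R_y\mid X_T]$ is constant for $|T|\le t$. The signs in each inner sum add up to zero. Therefore $\sum_yR_y=0$ and $|R_y|\le u_c:=4^k\omega_c/\rho^t$. It follows that
\[
V'_y=\frac{V_y-R_y+u_c}{1+|\cY|u_c}
\]
is a probability distribution over $y$ that satisfies \eqref{eq:masked}, and that $\sum_y|V'_y-V_y|\le3|\cY|u_c$. Let $P$ be obtained from $P_2$ by using $V'$ in place of $V$ for every $c$. Then $P$ is a $t$-masked template, and $\TV(P_2,P)=O(\E u_\tau)=O(w/\rho^t)=O(\rho)$. Adding the three distances gives $\TV(\hP,P)=O(\rho)$. \qed

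\section{Proof of Theorem \ref{thm:lower} for the lower bound}\label{app:lower}

Take a $t$-masked template with $\pl\le\alpha$ and $\bl\ge\Phi_t(\alpha)-\eps/8$. With probability $\eps/8$, replace its label by a uniform element of $\cY$. The new template $P$ is still $t$-masked, and
\[
\pl(P)\le\alpha+\eps/8,\qquad \bl(P)\ge\Phi_t(\alpha)-\eps/4 .
\]
Write $V(y\mid c,a)$ and $V(y\mid c)>0$ for its conditional label laws.

Fix types $\tau(1),\dots,\tau(n)$ in the support of $P$, with frequencies within $1/n$ of their probabilities. Draw $x_i\sim\theta_{\tau(i)}$ independently. Under $\cD_x$ the label of $S$ has law $V(\cdot\mid\tau(S),x_S)$. Under $\cD_0$ it has law $V(\cdot\mid\tau(S))$.

\medskip\noindent{\bf Part (a).} The loss $L_{\cD_x}(x)$ is a fixed polynomial in the empirical law of $(\tau(i),x_i)$, so it tends to $\pl(P)$ in probability. For any $x'\in\Sigma^n$, let $g_c$ be the empirical law of $x'$ on type $c$. Then $L_{\cD_0}(x')$ is the objective in \eqref{eq:blind} at $g$, up to an error from the type frequencies that vanishes uniformly in $x'$. Hence $\opt(\cD_0)\ge\bl(P)-o(1)$. To test, run the learner and compare its average loss on $\lceil\log n\rceil$ fresh examples with $\Phi_t(\alpha)-3\eps/4$.

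\medskip\noindent{\bf Part (b).} Put $\lambda(c,a,y)=V(y\mid c,a)/V(y\mid c)-1$ and $\lambda_x(S,y)=\lambda(\tau(S),x_S,y)$. Then $\E_{\cD_0}\lambda_x=0$, and the likelihood ratio of the sample is $\E_x\prod_j(1+\lambda_x(S_j,y_j))$. Expand the product over subsets of $[m]$. Under $\cD_0^m$ the terms are mutually orthogonal, and those involving more than $D$ examples are orthogonal to $F$. By Cauchy--Schwarz,
\begin{equation}\label{eq:ldlr}
\big|\E_x\E_{\cD_x^m}F-\E_{\cD_0^m}F\big|^2\le{\rm Var}_{\cD_0^m}(F)\sum_{u=1}^D\binom mu\,\E_{x,x'}\langle\lambda_x,\lambda_{x'}\rangle^u .
\end{equation}
Here $x'$ is an independent copy of $x$, and the inner product is in $L^2(\cD_0)$.

Let $\nu$ be the empirical law of $(\tau(i),x_i,x'_i)$. The entries of $S$ are independent, so
\[
\langle\lambda_x,\lambda_{x'}\rangle=\sum_{c,a,a',y}V(y\mid c)\,\lambda(c,a,y)\,\lambda(c,a',y)\prod_{l=1}^k\nu(c_l,a_l,a'_l).
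\]
Write $\nu=\bar\nu+\xi$, where $\bar\nu=\E\nu$. Thus $\bar\nu(c_l,a_l,a_l')$ is the frequency of $c_l$ times $\theta_{c_l}(a_l)\theta_{c_l}(a_l')$. Expand the product, and consider a term in which the factors $\xi$ occupy a set $T$ of at most $t$ positions. Summing over $a_l$ for $l\notin T$ produces the factor $\E[\lambda(c,X,y)\mid\tau=c,X_T=a_T]$, which is zero by \eqref{eq:masked}. Since $\|\xi\|_1\le2$, the remaining terms give
\[
|\langle\lambda_x,\lambda_{x'}\rangle|\le C_1\|\xi\|_1^{t+1}.
\]
The constants $C_1,C_2,C_3$ depend only on $P$. Each coordinate of $\xi$ is an average of $n$ independent, centered variables bounded by $1$. Hoeffding's inequality then gives $\E\|\xi\|_1^v\le(C_2v/n)^{v/2}$ for all $v\ge1$. Using $\binom mu\le(em/u)^u$, the sum in \eqref{eq:ldlr} is at most
\[
\sum_{u=1}^D\Big(\frac{C_3\,m\,u^{(t-1)/2}}{n^{(t+1)/2}}\Big)^u\le\sum_{u\ge1}(C_3\delta)^u\le2C_3\delta
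\]
for $\delta\le1/(2C_3)$. Take $C=2C_3$. \qed

\section{Proof of the illustrations}

\subsection{Proof of Proposition \ref{pro:order}}

In an $r$-masked template, let $X'$ be drawn from the rule $g=\theta$. Then $(X'_T,Y)$ and $(X_T,Y)$ have the same law whenever $|T|\le r$. Since the loss is a sum of functions of such pairs, $\bl\le\pl$. This proves $\Phi_r(\alpha)\le\alpha$. The same argument gives $\Phi_k(\alpha)\le\alpha$ for every loss.

For the converse, fix $o\in\Sigma$ and let
\[
f_T(a)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(a_{T'},o),
\]
where $(a_{T'},o)$ has the value $o$ outside $T'$. Then $f=\sum_Tf_T$, and $f_T=0$ for $|T|>r$. By minimality of $r$, there are $T$ and $a$ with $|T|=r$ and $\zeta:=f_T(a)\ne0$.

Split $[n]$ into $k$ blocks of nearly equal size. Given an XOR example $(e,b)$, put $e$ in the positions $T$ of a tuple $S$ and fill the other positions uniformly. If $S_l$ lies in block $l$ for every $l$, use the label $\sign(\zeta)b$. Otherwise use a fair coin. If the XOR labels are random, every predictor has loss $1/2$. If they come from a secret $u$, set $x_i=a_l$ when $i$ is in a block $l\in T$ and $u_i=1$, and set $x_i=o$ otherwise. With high probability $u$ is nearly balanced on each block, and then
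\[
\E[yf(x_S)]=k^{-k}2^{-r}\beta|\zeta|+o(1).
\]
So $\opt$ is bounded below $1/2$ by a constant margin. For $\eps$ smaller than this margin, the learner's loss on fresh examples separates the two cases. \qed

\subsection{Proof of Proposition \ref{pro:triplet}}

\noindent{\bf Reduction to a finite alphabet.} Fix $\delta>0$, $n\ge1/\delta$ and $x\in(\reals^d)^n$. When one argument of $f$ is fixed, the sets $\{f=1\}$ and $\{f=-1\}$ are defined by quadratic inequalities in the other $2d$ coordinates. Such sets form a class of VC dimension $O(d^2)$. A class of VC dimension $v$ has a $\delta$-cover of size $(C/\delta)^{O(v)}$ under every probability measure \cite{Hau95}. Hence $[n]$ can be partitioned into $O_{d,\delta}(1)$ cells with the following property: exchanging two items of the same cell, in any one position, changes $f(x_S)$ for at most a $\delta$ fraction of the choices of the other two items. Subdivide so that each cell has at most $\delta n$ items. The number of cells is still at most some $M=M(d,\delta)$.

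Pick a uniform representative of each cell, independently, and move every item to the point of its representative. A uniform triple has two items in one cell with probability at most $3\delta$. Outside this event, the move has the same law as resampling the three items independently within their cells. Resampling one item at a time keeps the triple uniform, so it changes $f$ with total probability at most $3\delta$. Thus some embedding with at most $M$ distinct points predicts as $x$ does on all but a $6\delta$ fraction of triples.

There are finitely many patterns of $f$ on $M$ indexed points. Let $\Sigma\subset\reals^d$ contain one realization of each. Then $\Sigma$ depends only on $d$ and $\delta$, and restricting embeddings to $\Sigma^n$ raises $\opt$ by at most $6\delta$. We have $\Phi_3(\alpha)\le\alpha$ by the previous proof. Both upper bounds now follow from Theorem~\ref{thm:main} with $\ell=1$, once we show that $\Phi_2(\alpha)\le3\alpha$.

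\medskip\noindent{\bf Bounding $\Phi_2$.} Take a $2$-masked template and condition on $\tau$. Let $Z_1$ and $Z_2$ be $\|X_1-X_2\|$ and $\|X_1-X_3\|$ plus independent, identically distributed continuous noise, so small that it only breaks ties. Put $I=\one\{Z_1>Z_2\}$, $J=\one\{Y=1\}$ and $p=\prob(J=1)$. The conditional planted loss is $\prob(I\ne J)$. We claim that
\begin{equation}\label{eq:cut}
\prob(I\ne J)\ge p(1-p).
\end{equation}
Assume $0<p<1$ and condition also on $X_1$. Then $Z_1$ and $Z_2$ are independent. By masking, $J$ still has mean $p$ and is independent of each of them separately. Choose $s$ with $\prob(Z_1>s)=p$, and let $A=\one\{Z_1>s\}$ and $B=\one\{Z_2>s\}$. If $A>B$ then $I=1$, and if $A<B$ then $I=0$. Therefore
\begin{align*}
\prob(I\ne J)&\ge\E[A(1-B)(1-J)+(1-A)BJ]=\E[A(1-B)]-\E[J(A-B)]\\
&=p(1-\E B)-p(p-\E B)=p(1-p).
\end{align*}
Averaging over $X_1$ proves \eqref{eq:cut}. Let $(I',J')$ be an independent copy of $(I,J)$ given $\tau$. The rule $g=\theta$ has conditional loss
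\[
\prob(I'\ne J)\le\prob(I'\ne J')+\prob(J'\ne J)=\prob(I\ne J)+2p(1-p)\le3\,\prob(I\ne J).
\]
Averaging over $\tau$ gives $\bl\le3\,\pl$.

\medskip\noindent{\bf The hard template.} Use one type, and let $X_1,X_2,X_3$ be uniform on the vertices of a regular $2M$-gon. Let $\vartheta_2,\vartheta_3\in[0,\pi]$ be the angular distances from $X_1$ to $X_2$ and $X_3$. Define the label by
\[
\E[Y\mid X]=\sign\big(\sin(2\vartheta_2-2\vartheta_3)\big).
\]
Given $X_1$, the angles $2\vartheta_2$ and $2\vartheta_3$ are independent and uniform on the multiples of $2\pi/M$ modulo $2\pi$. Hence $\E[Y\mid X_1,X_2]=\E[Y\mid X_1,X_3]=0$. Replacing $X_1$ by its antipode negates $\vartheta_2-\vartheta_3$, so $\E[Y\mid X_2,X_3]=0$ as well. The template is therefore $2$-masked, and its label is a fair coin.

Apart from events of probability $O(1/M)$, the label disagrees with $f(X)$ exactly when $|\vartheta_2-\vartheta_3|>\pi/2$. So $\pl\to1/4$ as $M\to\infty$. The construction of Appendix~\ref{app:lower}, applied with $M$ large, gives the claimed distributions. \qed

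\subsection{Proof of Proposition \ref{pro:boolean}}

Let $s=\lfloor t/2\rfloor$ and take a $t$-masked template. We use two rules: the uniform rule $g^0$, and $g^1_c=(\theta_c+g^0)/2$. It suffices to show that, for all $\tau,y,a$, one of them produces $a$ with probability at least
\begin{equation}\label{eq:atom}
2c_t\,k^s2^{-k}\,v,\qquad\text{where }v=\prob(X=a\mid\tau,Y=y).
\end{equation}
Indeed, gains are nonnegative, so the average gain of the two rules is then at least $c_tk^s2^{-k}(1-\pl)$. If $k<10s$, the rule $g^0$ suffices for small $c_t$. So assume $k\ge10s$ and $v>0$. Put $p_l=\theta_{\tau_l}(a_l)>0$ and $B=\{l:p_l\le3/4\}$.

If $|B|<k/10$, then $g^1$ produces $a$ with probability at least $(5/8)^{0.9k}(1/4)^{0.1k}\ge2^{-k}e^{k/8}$. This exceeds \eqref{eq:atom} for small $c_t$.

If $|B|\ge k/10$, define
\[
\chi_l=\frac{\one\{X_l=a_l\}-p_l}{\sqrt{p_l(1-p_l)}},\qquad
\Psi=\sum_{T\subseteq B,\ |T|=s}\ \prod_{l\in T}\chi_l .
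\]
Given $\tau$ and $Y=y$, the $X_l$ are $2s$-wise independent with marginals $\theta_{\tau_l}$. So $\E\Psi^2=\binom{|B|}s$. On the event $X=a$ we have $\Psi\ge3^{-s/2}\binom{|B|}s$. Hence $v\le3^s/\binom{|B|}s\le(30s/k)^s$, and $g^0$ satisfies \eqref{eq:atom} for small $c_t$.

For the reverse inequality, let $\cY=\{0,1\}^k$ and $L(a,y)=\one\{a\ne y\}$. There is a subspace of $\mathbb F_2^k$ of size $R\le C_tk^s$ whose uniform element $Z$ is $t$-wise uniform \cite{ABI86}. Use one type, let $X$ be uniform, and put $Y=X\oplus Z$ with $Z$ independent of $X$. Then $Z$ is independent of $Y$, so the template is $t$-masked. It has $\pl=1-1/R$ and $\bl=1-2^{-k}$. At $\alpha=1-1/R$ this gives $1-\Phi_t(\alpha)\le2^{-k}=R\,2^{-k}(1-\alpha)$. \qed

\end{document}
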